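# A Short Proof for Dividing Mixed Manna: All Competitive Equilibria of Negative Instances with a Constant Number of Linear Chores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider markets in which divisible goods and chores are divided among agents with negative budgets. Garg, Hoefer, McGlaughlin, and Schmalhofer showed that all competitive equilibria can be computed in polynomial time if the number of chores is constant, utilities for chores are linear, and utilities for goods are separable piecewise-linear and concave (SPLC). We give a short, self-contained proof of this theorem. For every pair of chores, we guess where the ratio of their prices lies in an explicit list of numbers. Each guess gives at most one system of linear inequalities, and together these systems describe exactly the equilibria. The only tool we need is linear programming.

## 1 Introduction

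Competitive equilibrium is a classical way to divide items fairly and efficiently. Every agent gets a budget of artificial money, and prices are set so that the market clears when everyone picks a best affordable bundle. Bogomolnaia et al. [1] extended this approach to *mixed manna*, where goods come together with chores (or *bads*) that nobody wants. When the chores outweigh the goods, the instance is called *negative*. Budgets are then negative, so every agent has to earn money by doing chores.

With SPLC utilities and only goods, finding an equilibrium is PPAD-hard [5,15]. In contrast, Garg, Hoefer, McGlaughlin, and Schmalhofer [8,9] compute *all* equilibria of a negative instance in polynomial time, for any number of agents and SPLC goods, provided that the bads are linear and constant in number. Their algorithm has several stages, which leads to our question: *How much machinery does this theorem need?*

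### 1.1 Contribution and Outline

We prove the main result of [8] (Theorem 2 there) in the same model, for arbitrary negative budgets and with no genericity assumption.

The proof in [8] enumerates the cells of a hyperplane arrangement to find the best bads of each agent. Inside each cell, it enumerates the cells of a second arrangement to find the forced and flexible segments of the goods. Each resulting configuration then goes through two further procedures, one for prices and one for the allocation, which [8] defers to its full version.

Our proof needs no algorithm for arrangements, no configuration graphs, and no separate procedures for prices and allocations. It has three steps.

1. An equilibrium is described by constraints that are linear in the money spent, plus two either-or conditions for each segment of a utility function (Lemma 1).
2. Each segment makes a *bid* for its item. The ranking of the bids picks a true alternative in every either-or condition (Lemma 2).
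3. The ranking is determined by the positions of the price ratios of the bads in explicit lists (Lemma 3).

Picking alternatives can only strengthen the conditions. Hence a wrong guess never creates a false equilibrium, and we never have to check that a solution agrees with its guess. Ties among bids, and prices that fall strictly between two bids, need no special treatment.

Section 2 contains the model and the first step. The other two steps and the theorem are in Sect. 3.

### 1.2 Further Related Work

We keep the key observation of [8]: in a negative instance with linear bads, the prices of the bads determine each agent's rate of exchange between utility and money. Sorting the segments of an item by their weighted slopes is also done in [8], which builds on the cell decompositions of Devanur and Kannan [7] and of Garg and McGlaughlin [10].

The idea of replacing cell enumeration by independent choices for pairs is due to Brânzei and Sandomirskiy [3]. They treat linear utilities with only chores, and combine the enumeration with explicit formulas and a maximum flow computation. Complementarity conditions in money variables are standard [4,11], and so is the use of a linear program once the combinatorial structure of an equilibrium is fixed [7,15]. What we add is the selection rule of Lemma 2 and the short proof that results from combining it with these ideas.

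Without a bound on the number of bads, there can be exponentially many equilibrium utility profiles [2]. Finding even one equilibrium for linear chores is CLS-complete [12,13].

## 2 Preliminaries

### 2.1 Fair Division with Mixed Manna

We use the model of [8]. There are $n$ agents and $m$ divisible items, with one unit of each item. Agent $i$ has utility $\sum_j f_{ij}(x_{ij})$ for a bundle $x_i\in\mathbb{R}^m_{\ge0}$. Each $f_{ij}:[0,\infty)\to\mathbb{R}$ is piecewise linear and concave with $f_{ij}(0)=0$, and its slopes are all positive or all negative.

A linear piece $s$ of $f_{ij}$ is a *segment*. It has an agent $i(s)=i$, an item $j(s)=j$, a slope $u_s\neq 0$, and a length $l_s>0$. The last segment of each function has length $\infty$. Let $S$ be the largest number of segments of any $f_{ij}$. All finite input numbers are rational.

An item is a *good* if some agent has positive slopes for it, and a *bad* otherwise. In particular, some agents may dislike a good. We number the bads $1,\dots,d$. Throughout, utilities for bads are linear: for a bad $b$, the function $f_{ib}$ is a single unbounded segment of slope $u_{ib}<0$.

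### 2.2 Competitive Equilibrium

An instance is *negative* if no allocation of all items gives every agent non-negative utility. In such an instance, every agent $i$ has a budget $e_i<0$. The sign of the budgets is the only consequence of negativity that we use.

**Definition 1.** An allocation $x\ge 0$ and prices $p\in\mathbb{R}^m$ form a *competitive equilibrium (CE)* if

1. $\sum_i x_{ij}=1$ for every item $j$,
2. $\sum_j p_jx_{ij}=e_i$ for every agent $i$, and
3. every $x_i$ maximizes the utility of agent $i$ among the bundles of cost at most $e_i$.

### 2.3 Optimal Bundles

We rely on two facts about linear programs (LPs), see [14]. A feasible solution is optimal if and only if it satisfies complementary slackness with some feasible dual solution. Moreover, rational LPs can be solved exactly in polynomial time.

Let $y_s$ be the amount bought on segment $s$. We say that $y$ *induces* $x$ if each $x_{ij}$ is the sum of $y_s$ over the segments of $f_{ij}$. Given a weight $\lambda_i$ for every agent, the *bid* of segment $s$ is
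$$v_s=\lambda_{i(s)}u_s .$$

**Lemma 1.** *Let all budgets be negative and all bads linear. A pair $(x,p)$ is a CE if and only if there are weights $\lambda$ and amounts $y$ inducing $x$ such that, for all agents $i$, items $j$, and segments $s$,*

$$\lambda_i>0,\qquad p_j>0\ \text{ if $j$ is a good},\qquad p_j<0\ \text{ if $j$ is a bad},\tag{1}$$

$$0\le y_s\le l_s,\qquad \sum_{t:\,j(t)=j}y_t=1,\qquad \sum_{t:\,i(t)=i}p_{j(t)}\,y_t=e_i,\tag{2}$$

$$y_s=0\quad\text{or}\quad v_s\ge p_{j(s)},\tag{3}$$

$$y_s=l_s\quad\text{or}\quad v_s\le p_{j(s)}.\tag{4}$$

*Moreover, these conditions imply*

$$\lambda_i=\max_{1\le b\le d}\ p_b/u_{ib}.\tag{5}$$

*Proof.* By concavity, $f_{ij}(x_{ij})$ is the maximum of $\sum u_sy_s$ over all ways to split $x_{ij}$ among the segments of $f_{ij}$. So the optimal bundles of agent $i$ are those induced by optimal solutions of the following LP over her segments:
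$$\max\Big\{\sum_s u_sy_s\ \Big|\ \sum_s p_{j(s)}y_s\le e_i,\ \ 0\le y_s\le l_s\Big\}.$$
By complementary slackness, a feasible solution that spends exactly $e_i$ is optimal if and only if some $\alpha_i\ge0$ satisfies
$$y_s>0\ \Rightarrow\ u_s\ge\alpha_i\,p_{j(s)}\qquad\text{and}\qquad y_s<l_s\ \Rightarrow\ u_s\le\alpha_i\,p_{j(s)}$$
for all her segments. Hence (1)–(4) give a CE, by taking $\alpha_i=1/\lambda_i$.

Conversely, a CE gives $y$ satisfying (2), together with such multipliers $\alpha_i$. It remains to check the signs.

- A good $j$ has an unbounded segment $s$ of positive slope. Then $0<u_s\le\alpha_{i(s)}p_j$, so $p_j>0$.
- A bad $b$ has a segment $s$ with $y_s>0$. Then $0>u_s\ge\alpha_{i(s)}p_b$, so $p_b<0$.
- Since $e_i<0$, agent $i$ receives some bad $b$. Then $0>u_{ib}\ge\alpha_ip_b$, so $\alpha_i>0$.

Thus (1)–(4) hold with $\lambda_i=1/\alpha_i$.

Finally, assume (1)–(4). The segments of bads are unbounded, so (4) gives $\lambda_iu_{ib}\le p_b$, i.e., $\lambda_i\ge p_b/u_{ib}$, for every bad $b$. Agent $i$ receives some bad, and for this bad (3) gives equality. This proves (5). □

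## 3 Constant Number of Bads

We first show how to resolve the alternatives in (3) and (4), and then that only few resolutions have to be tried.

**Resolving the Alternatives.** A *ranking* specifies, for each item, an order of its segments with ties allowed. Given a ranking and a segment $s$, consider the segments of item $j(s)$. Let $A_s$ be the total length of those ranked strictly above $s$. Let $B_s$ be the total length of those ranked at least as high as $s$, including $s$ itself. Both values may be infinite. The ranking selects one alternative in each of (3) and (4):

$$y_s=0\ \ \text{ if } A_s\ge1,\qquad\quad v_s\ge p_{j(s)}\ \ \text{ if } A_s<1,\tag{3'}$$

$$y_s=l_s\ \ \text{ if } B_s\le1,\qquad\quad v_s\le p_{j(s)}\ \ \text{ if } B_s>1.\tag{4'}$$

**Lemma 2.** *Every solution $(y,p,\lambda)$ of (1)–(4) satisfies (3′) and (4′) when the segments are ranked by their bids, highest first.*

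*Proof.* Consider only the segments of item $j=j(s)$. Their amounts sum to 1. By (3) and (4), those bidding below $p_j$ are empty, and those bidding above $p_j$ are full. We prove the contrapositives of the four claims.

- If $y_s>0$, then $v_s\ge p_j$. All segments bidding above $v_s$ are full, so $A_s\le1-y_s<1$.
- If $v_s<p_j$, then the whole unit lies on segments bidding above $v_s$, so $A_s\ge1$.
- If $y_s<l_s$, then $v_s\le p_j$. The whole unit lies on segments bidding at least $v_s$, and one of them, $s$, is not full. So $B_s>1$.
- If $v_s>p_j$, then all segments bidding at least $v_s$ are full, so $B_s\le1$. □

**Finding the Rankings.** Let $T=m(nS)^2$. This bounds the number of ordered pairs of segments that belong to the same item.

**Lemma 3.** *For constant $d$, we can compute in polynomial time a list of at most $(2T+1)^{\binom d2}$ rankings that contains the ranking by bids of every solution of (1)–(4).*

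*Proof.* For a segment $s$ and a bad $a$, define the constant $c_{sa}=u_s/u_{i(s)a}\ne0$. By (5), the bid $v_s$ is the largest of $c_{s1}p_1,\dots,c_{sd}p_d$ if $u_s>0$, and the smallest if $u_s<0$. To rank the bids, it therefore suffices to compare $c_{sa}p_a$ with $c_{tb}p_b$ for all bads $a\le b$ and all segments $s,t$ of the same item, including $s=t$.

If $a=b$, the outcome is known, because $p_a<0$. If $a<b$, then
$$c_{sa}p_a-c_{tb}p_b=c_{sa}\,p_b\left(\frac{p_a}{p_b}-\frac{c_{tb}}{c_{sa}}\right),$$
and the sign of $c_{sa}p_b$ is known. For fixed $a<b$, there are at most $T$ numbers $c_{tb}/c_{sa}$. They cut the real line into at most $2T+1$ *parts*, namely the numbers themselves and the remaining open intervals. The part that contains $p_a/p_b$ decides all comparisons for this pair of bads.

A *guess* chooses one part for every pair $a<b$. For each guess, we read off the comparisons and list the resulting ranking, skipping the guess if its comparisons are not transitive. The correct guess for a solution yields its ranking by bids. □

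**Computing All Equilibria.** There can be infinitely many CE. For example, take one agent with budget $-1$, a good with slope 2 on $[0,1]$ and slope 1 afterwards, and a bad with slope $-4$. By Lemma 1, the prices $r$ for the good and $-1-r$ for the bad are equilibrium prices for every $r\in[1/3,1]$. We therefore compute an exact linear description of the set of all CE.

**Theorem 1.** *Consider a negative instance with budgets $e_i<0$, SPLC utilities for goods, and linear utilities for a constant number of bads. All CE can be computed in polynomial time, in the following sense. We obtain a list of linear systems in variables $(z,p,\lambda)$, and a rational solution of each. The CE are exactly the pairs $(x,p)$ where $(z,p,\lambda)$ solves a listed system and $x$ is induced by $y_s=z_s/p_{j(s)}$.*

*Proof.* For each ranking from Lemma 3, form the system (1), (2), (3′), (4′). Whatever the ranking is, (3′) implies (3) and (4′) implies (4). So every solution gives a CE by Lemma 1. Conversely, every CE extends to a solution of (1)–(4). Its ranking by bids is listed by Lemma 3, and it solves the system of this ranking by Lemma 2.

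By (1), each price is nonzero and has a known sign. We may thus change variables to the money $z_s=p_{j(s)}y_s$ spent on each segment. The equations in (2) become
$$\sum_{t:\,j(t)=j}z_t=p_j\qquad\text{and}\qquad\sum_{t:\,i(t)=i}z_t=e_i .$$
Every comparison of $y_s$ with $0$ or a finite $l_s$ becomes a comparison of $z_s$ with $0$ or $l_sp_{j(s)}$, with the direction reversed for bads. The remaining constraints are already linear in $(p,\lambda)$. Hence each system is linear and of polynomial size.

To handle the strict inequalities (1), require them to hold with slack at least $\varepsilon$, and maximize $\varepsilon$ subject to $\varepsilon\le1$. The system is solvable if and only if this LP has a solution with $\varepsilon>0$. In that case we output the system and the solution. □

The CE given by one system are a continuous image of a convex set, so they form a connected set. Hence, if there are only finitely many CE, each listed system gives exactly one, and the algorithm outputs all of them explicitly.

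**Remark:** The proof tries every guess, so its exponent is quadratic in $d$. An optional pruning step makes it linear. Build the guesses one pair at a time, and drop a partial guess when no $p\in\mathbb{R}^d_{<0}$ realizes it. This test is again an LP.

We count the surviving guesses by the argument behind Chow's theorem on threshold functions [6]. For each pair, number the parts from left to right starting at 0, and let $k_{ab}(p)$ be the number of the part containing $p_a/p_b$. With $\mathbf 1_a$ denoting the $a$-th unit vector, put
$$g(p)=\sum_{a<b}k_{ab}(p)\,(\mathbf 1_a-\mathbf 1_b)\in\mathbb{Z}^d .$$
If $g(p)=g(q)$, then taking the inner product of $g(p)-g(q)$ with $(\log(p_a/q_a))_a$ gives
$$\sum_{a<b}\big(k_{ab}(p)-k_{ab}(q)\big)\Big(\log\frac{p_a}{p_b}-\log\frac{q_a}{q_b}\Big)=0 .$$
Every term with $k_{ab}(p)\ne k_{ab}(q)$ is positive, so $g(p)$ determines the guess. The coordinates of $g$ sum to zero, and each takes at most $2dT$ values. Thus at most $(2dT)^{d-1}$ guesses are realized, and every surviving partial guess extends to one of them.

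Each survivor has at most $2T+1$ extensions to the next pair. For constant $d$, we therefore solve $O(T^d)=O(m^dn^{2d}S^{2d})$ LPs in total, which is within the bound of $O(m^dn^{3d}S^{2d})$ cells in [8].
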